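\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newcommand{\Ing}{\operatorname{Ing}}
\newcommand{\cR}{\mathcal R}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\title{Ingleton Violations Beat Linear Codes on the\\ V\'amos Network and the V\'amos Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The linear coding capacity of the V\'amos network is $5/6$. We prove that its zero-error coding capacity exceeds $6/7$. We also describe its entire capacity region, for unit edge capacities, as an explicit projection of a section of the closed entropy cone of four random variables, joined to the known linear region. This region is not a polytope. For both ports of the V\'amos matroid, where the optimal information ratio of linear secret sharing is $4/3$, we show that perfect schemes with long secrets approach the ratio $\log_3 4\approx1.262$. In both problems we bound the gain over linear codes from below by an explicit function of the largest Ingleton score. The constructions are asymptotic and use random choices. The numerical values of the two optima remain open.
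\end{abstract}

\section{Introduction}

Linear codes obey Ingleton's inequality~\cite{Ingleton}, and general random variables do not. A main reason for studying its violations is the hope of turning them into better codes~\cite{MaoHassibi}. Put
\begin{equation}
\Ing=I(A;B|C)+I(A;B|D)+I(C;D)-I(A;B),
\end{equation}
and let $M$ be the supremum of the \emph{Ingleton score} $-\Ing/H(ABCD)$ over finite distributions. Boston and Nan~\cite{BostonNan} showed that $M>0.0925$, and Chang~\cite{Chang} recently proved $M\le19/124$. We ask what such violations are worth in the two standard test problems for non-Shannon inequalities.

The first is the V\'amos network of Dougherty, Freiling, and Zeger~\cite{DFZ2007}. They found its linear capacity to be $5/6$ and bounded its coding capacity $\kappa$ by $10/11$, and later by $19/21$~\cite{DFZ2011}. In~\cite{DFZ2015} they determined its linear rate region and left the nonlinear region undetermined.

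The second is secret sharing on the two ports of the V\'amos matroid. Mart\'i-Farr\'e and Padr\'o~\cite{MFP} gave linear schemes of information ratio $4/3$, and Farr\`as et al.~\cite{FKMP} proved these optimal among linear schemes. Later work has raised the lower bounds on the unrestricted ratio $\sigma$; see, e.g.,~\cite{GR}. We know of no earlier construction that improves on $5/6$ or on $4/3$.

We prove
\begin{equation}
\kappa>0.858>\frac67,\qquad \sigma\le\frac{\log4}{\log3}<1.262,
\end{equation}
and, in terms of the score,
\begin{equation}
\frac{5-16M}{6-20M}\le\kappa\le\frac5{6-4M},\qquad
\sigma\le\frac{4-14M}{3-10M}.
\label{eq:score}
\end{equation}
The network bounds follow from an exact description of the capacity region by four-variable entropy vectors (Section~\ref{sec:region}). They are derived in Section~\ref{sec:67}, and Section~\ref{sec:poly} shows that the region is not a polytope. Sections~\ref{sec:ports} and~\ref{sec:perfect} treat secret sharing.

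Nonlinear codes were known to beat linear ones on other networks~\cite{DFZ2005}. Chan and Grant~\cite{ChanGrant} obtained Ingleton-based gaps and non-polyhedral regions for networks built to encode entropy vectors. Our grouping of the V\'amos variables into pairs, and the outer bounds it gives, come from~\cite{DFZ2007,DFZ2011,DFZ2015}. The new point is that these outer bounds can be attained. The main tools are due to Mat\'u\v{s}~\cite{Matus2007} and to Mat\'u\v{s} and Csirmaz~\cite{MC}.

\section{Preliminaries}

A set function is \emph{almost entropic} if it is a limit of entropy vectors of finite distributions. These functions form a closed convex cone. We use entropy notation for all set functions and omit union signs.

Let $N=\{A,B,C,D\}$. A vector $h=(h_S)_{S\subseteq N}$ with $h_\varnothing=0$ is \emph{tight} if $h_S=h_N$ whenever $|S|=3$. We need four published facts.

\emph{(F1)} If $h$ is almost entropic, so is its tight part $h_S-\sum_{X\in S}(h_N-h_{N\setminus X})$~\cite[Thm.~1]{MC}.

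\emph{(F2)} Let $f$ be almost entropic, let $X$ be an element of its ground set, and let $t\ge0$. The extension by a new element $e$ with $f(eS)=\min\{f(S)+t,f(XS)\}$ is almost entropic. If $t\le f(X)$, so is $S\mapsto\min\{f(S),f(XS)-t\}$~\cite[Thm.~2]{Matus2007},~\cite[Sec.~2.4]{MC}.

\emph{(F3)} Call a finite set of tuples $\Omega$ \emph{homogeneous} if some finite group acts on each coordinate alphabet and thereby transitively on $\Omega$. Write $\Omega_T$ for its projection to the coordinates $T$. All fibers of a projection $\Omega_{T\cup T'}\to\Omega_T$ then have the same size. If $f$ is almost entropic and $\varepsilon>0$, then for arbitrarily large $t$ there is a homogeneous $\Omega$ with $\bigl|\log|\Omega_T|-tf(T)\bigr|\le\varepsilon t$ for all $T$. One takes a type class of length $t$~\cite{ChanYeung}.

\emph{(F4)} There is a tight almost entropic vector with $h_N=1$, $-\Ing=M$ and $I(C;D)=I(A;B|CD)=0$ that is invariant under $A\leftrightarrow B$ and under $C\leftrightarrow D$~\cite[Thms.~4 and~5]{MC}.

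Let $h$ be almost entropic on $N$. Attach to each of several new elements $e$ a variable $X(e)\in N$ and a size $t_e\ge0$. Repeating (F2) gives the almost entropic \emph{splitting}
\begin{equation}
f(ST)=\min_{S\subseteq L\subseteq N}\Bigl\{h_L+\sum_{e\in T,\ X(e)\notin L}t_e\Bigr\},
\label{eq:split}
\end{equation}
where $S\subseteq N$ and $T$ is a set of new elements.

The ten mutual informations in Table~\ref{tab:coord} will be called the \emph{side terms}. With $\Ing$ they are the coordinates used in~\cite{MS,MC}.

\begin{table}[t]
\caption{Coordinates of the vectors \eqref{eq:hr}, \eqref{eq:hC} and \eqref{eq:hA}}
\label{tab:coord}
\centering
\begin{tabular}{@{}llll@{}}
\toprule
 & $h^{r,\alpha,\beta}$ & $h^C$ & $h^A$\\
\midrule
$-\Ing$ & $\Delta(r)$ & $1-4u$ & $1-4u$\\
\midrule
$I(C;D)$ & $2-r_b-r_c$ & $u-t$ & $u$\\
$I(A;B|C)$ & $1+\alpha-r_a-r_b$ & $t$ & $u$\\
$I(A;B|D)$ & $2-r_c-r_d$ & $2u$ & $u$\\
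$I(C;D|A)$ & $2-r_b-r_c$ & $u$ & $2u$\\
$I(C;D|B)$ & $3-\beta-r_b-r_c$ & $u$ & $u$\\
$I(A;C|B)$ & $2-r_a-r_b$ & $u$ & $u$\\
$I(B;C|A)$ & $\beta-r_a$ & $u$ & $u$\\
$I(A;D|B)$ & $1-r_d$ & $2u$ & $u$\\
$I(B;D|A)$ & $2+\beta-\alpha-r_c-r_d$ & $2u$ & $u$\\
$I(A;B|CD)$ & $0$ & $u$ & $u$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:dom}
Let $g$ be almost entropic and let $h$ be tight, with $-\Ing(g)\ge-\Ing(h)\ge0$. If no side term of $g$ exceeds the corresponding term of $h$, then $h$ is almost entropic.
\end{lemma}

\begin{proof}
Let $R,R',R''$ be independent uniform bits. In each line below, variables that are not mentioned are constant:
\[
\begin{array}{ll}
A=B=C=D=R & I(C;D)\\
A=B=D=R & I(A;B|C)\\
A=C=R & I(A;C|B)\\
C=R,\ D=R',\ A=R+R' & I(C;D|A)\\
(A,B,C)=(R,R',R''),\ D=A+B+C & I(A;B|CD).
\end{array}
\]
Each line gives a tight entropy vector on which the indicated term is $1$, while $\Ing$ and the other side terms vanish. The exchanges $A\leftrightarrow B$ and $C\leftrightarrow D$ supply the remaining five terms.

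The tight vector with $h_S=4$ for $S=CD$ and $h_S=\min\{|S|+1,4\}$ for other nonempty $S$ has $\Ing=-1$ and all side terms zero. These eleven vectors therefore form a basis of the eleven-dimensional space of tight vectors.

By (F1) we may replace $g$ by its tight part, which changes neither $\Ing$ nor the side terms. Choose $\lambda\in[0,1]$ with $\lambda\Ing(g)=\Ing(h)$. Then $h-\lambda g$ is a nonnegative combination of the ten entropy vectors above.
\end{proof}

Expanding the vector of (F4) in this basis gives
\begin{equation}
1-4M=4I(C;D|A)+2I(A;B|C)+4I(A;C|B).
\label{eq:budget}
\end{equation}

Our numerical bounds use the four-atom distributions~\cite{DFZ2011,MC}. For $0<\theta<1/3$, let $(C,D)$ equal $00,01,10,11$ with probabilities $\frac13,\theta,\frac13-\theta,\frac13$. Put $A=\min(C,D)$ and $B=\max(C,D)$, and call the entropy vector $g_\theta$. It has
\[
I(A;B|C)=I(A;B|D)=I(A;B|CD)=0.
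\]
Write $\phi(p)=-p\log_2p$ and
\begin{align*}
d(\theta)&=\phi(\tfrac13)-\phi(\tfrac23)+\phi(\tfrac13+\theta)-\phi(\theta),\\
\chi&=\phi(\tfrac13+\theta)+\phi(\tfrac23-\theta),\quad
\chi'=\phi(\theta)+\phi(\tfrac13-\theta).
\end{align*}
The other coordinates are
\begin{equation}
\begin{aligned}
-\Ing&=\phi(\tfrac13)+2\phi(\tfrac23)+\chi'-2\chi,\\
I(B;C|A)&=I(A;D|B)=d(\theta),\\
I(A;C|B)&=I(B;D|A)=d(\tfrac13-\theta),\\
I(C;D|A)&=I(C;D|B)=\chi-\phi(\tfrac13)-\phi(\tfrac23),\\
I(C;D)&=2\chi-\chi'-2\phi(\tfrac13).
\end{aligned}
\label{eq:atoms}
\end{equation}

\section{The Capacity Region of the V\'amos Network}
\label{sec:region}

The network has messages $a,b,c,d$ and bottleneck edges $w,x,y,z$. A rule $T\to T'$ means that a node sees $T$ and must compute $T'$. The four encoders and five receivers are
\begin{equation}
\begin{gathered}
abcd\to w,\quad abw\to x,\quad bcx\to y,\quad cdy\to z,\\
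bcdz\to a,\quad abcy\to d,\quad adwz\to bc,\\
dxz\to b,\quad awy\to c.
\end{gathered}
\label{eq:rules}
\end{equation}
Fix any finite alphabet with at least two symbols. In a code, each of $w,x,y,z$ carries $n$ symbols, the messages have $nr_a,\dots,nr_d$ symbols, and all receivers are correct for all message values. The \emph{capacity region} $\cR$ is the closure of the set of such rate vectors $r$, and $\kappa=\max\{k:(k,k,k,k)\in\cR\}$.

Put $\Sigma=r_a+r_b+r_c+r_d$ and
\[
\Delta(r)=r_a+2r_b+2r_c+r_d-5.
\]
The linear region~\cite{DFZ2015} consists of the $r\ge0$ with $\Delta(r)\le0$ and
\begin{equation}
r_a,\ r_d\le1,\qquad r_a+r_b,\ \ r_b+r_c,\ \ r_c+r_d\le2.
\label{eq:cut}
\end{equation}
Define a tight vector $h=h^{r,\alpha,\beta}$ by
\begin{equation}
\begin{aligned}
h_A&=r_c+\alpha,& h_{AB}&=r_b+r_c+\beta,\\
h_B&=r_b+\beta,& h_{AC}&=r_c+r_d+\alpha,\\
h_C&=r_d+1,& h_{BD}&=r_a+r_b+1,\\
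h_D&=r_a+1,& h_{AD}&=r_a+2,\quad h_{BC}=r_d+2,
\end{aligned}
\label{eq:hr}
\end{equation}
with $h_S=\Sigma$ for $S=CD$ and for $|S|\ge3$. Table~\ref{tab:coord} lists its coordinates.

\begin{theorem}\label{thm:region}
A vector $r\ge0$ lies in $\cR$ if and only if it satisfies~\eqref{eq:cut} and one of the following holds:
\begin{enumerate}
\item $\Delta(r)\le0$;
\item $h^{r,\alpha,\beta}$ is almost entropic for some $\alpha,\beta$ in the interval $[\max(r_a,r_d),1]$.
\end{enumerate}
\end{theorem}

We first pass from almost entropic functions to zero-error codes. This works because the first encoder sees every message and can reach every other node. Langberg and Effros~\cite{LE} use a similar covering argument.

\begin{lemma}\label{lem:code}
Let $f$ be almost entropic on $\{a,b,c,d,w,x,y,z\}$. Suppose that $f(m)=r_m$ for each message $m$, that $f(abcd)=\Sigma$, that $f(e)\le1$ for each edge $e$, and that $f(TT')=f(T)$ for each rule $T\to T'$. Then $r\in\cR$.
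\end{lemma}

\begin{proof}
Take logarithms to the base $q$, the alphabet size, and let $\Omega$ be given by (F3). Identify each $\Omega_m$ with a cyclic group, which will be the set of values of message $m$. In the product $G$ of these four groups, $\Omega_{abcd}$ has density at least $q^{-5\varepsilon t}$. A random choice shows that $\lfloor q^{5\varepsilon t}\ln|G|\rfloor+1$ translates of $\Omega_{abcd}$ cover $G$. Fix such a cover.

The first encoder picks a translate containing the message tuple. It then picks $\omega\in\Omega$ such that $\omega_{abcd}$ is the message tuple shifted back. For each of the other eight rules $T\to T'$, at most $q^{2\varepsilon t}$ values of $\omega_{T'}$ are compatible with $\omega_T$. The encoder forms a header from the index of the translate and the positions of the true values in these eight lists.

Each edge $e$ carries $\omega_e$ and the header. Every node after the first sees an edge, and hence the header. It can therefore recover $\omega_T$ from its inputs, look up $\omega_{T'}$, and produce its output without error.

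The edges use at most $(1+22\varepsilon)t+O(\log t)$ symbols, and $\log|\Omega_m|\ge(r_m-\varepsilon)t$. Let $t\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
\emph{Necessity.} Run a code on independent uniform messages, measure entropies in symbols, and divide them by $n$. Let $g$ be the resulting vector for
\begin{equation}
A=(c,y),\quad B=(b,x),\quad C=(d,z),\quad D=(a,w).
\label{eq:pairs}
\end{equation}
The first three receivers give $g_S=\Sigma$ for $S=CD$ and for $|S|\ge3$.

Put $\alpha=H(y|c)\le1$ and $\beta=H(x|b)\le1$. Either of $x,y$ determines $d$ when $abc$ is known, and determines $a$ when $bcd$ is known. Hence $\alpha,\beta\ge\max(r_a,r_d)$. The remaining rules and the edge capacities give
\begin{gather*}
H(A|B)\le r_c,\quad H(C|A)\le r_d,\quad H(B|D)\le r_b,\\
H(A|D)\le1,\quad H(B|C)\le1,\\
g_C\le r_d+1,\quad g_D\le r_a+1.
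\end{gather*}
All of these are equalities for $h=h^{r,\alpha,\beta}$. Thus $g_S\le h_S$ for all $S$, with equality for $S=A,B,CD$ and for $|S|\ge3$.

Expand $\Ing$ and the side terms into joint entropies. Every entropy with a negative sign is one on which $g$ and $h$ agree, with two exceptions. These are $g_C$ in $I(A;B|C)$ and $g_D$ in $I(A;B|D)$, which we absorb into $H(B|C)$ and $H(A|D)$. It follows that $\Ing$ and all side terms are no larger at $g$ than at $h$.

The side terms of $g$ are nonnegative, so Table~\ref{tab:coord} and the bounds on $\alpha$ give~\eqref{eq:cut}. If $\Delta(r)>0$, Lemma~\ref{lem:dom} shows that $h$ is almost entropic. Since $\alpha,\beta$ range over a compact set, these conclusions extend to the closure $\cR$.

\emph{Sufficiency.} Suppose that~\eqref{eq:cut} and condition 2) hold. Split $h$ according to~\eqref{eq:pairs}, giving size $r_m$ to message $m$ and size $1$ to each edge. We check the hypotheses of Lemma~\ref{lem:code} using~\eqref{eq:split}.

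Each $h_L$ is at least the total rate of the messages attached to $L$. Hence $f(abcd)=\Sigma$ and $f(m)=r_m$.

Say that $T$ \emph{spans} $S$ if $f(TS)=f(T)$. The two sizes attached to a variable $X$ sum to at least $h_X$, so each pair in~\eqref{eq:pairs} spans its variable. The pair of $X$, together with an element of $Y$ of size at least $H(Y|X)$, spans $XY$. By~\eqref{eq:hr}, the sets $abw$, $bcx$, $cdy$, $dxz$ and $awy$ therefore span $BD$, $AB$, $AC$, $BC$ and $AD$, respectively. Also $f(adwz)=h_{CD}=\Sigma$. Finally,
\begin{align*}
f(bcdz)-\Sigma&=\min\{0,\ 1-r_a,\ \alpha-r_a,\ 2-r_a-r_b\}=0,\\
f(abcy)-\Sigma&=\min\{0,\ \alpha-r_d,\ \beta-r_d,\ 2-r_c-r_d\}=0.
\end{align*}
All rules hold, so $r\in\cR$.

If~\eqref{eq:cut} holds and $\Delta(r)=0$, take $\alpha=\beta=1$. The side terms are then nonnegative, and Lemma~\ref{lem:dom} with $g=0$ gives condition 2).

It remains to treat $\Delta(r)<0$. As $\cR$ is closed under lowering rates, it suffices to show that $\Delta\ge0$ at each coordinatewise maximal solution of~\eqref{eq:cut}. At such a point $r_b+r_c=2$, since otherwise $r_a+r_b=r_c+r_d=2$, which forces $r_b+r_c\ge2$. Thus $\Delta=r_a+r_d-1$. If this were negative, then $r_a,r_d<1$, and maximality would again give $r_a+r_b=r_c+r_d=2$. This implies $r_a+r_d=2$, a contradiction.
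\end{proof}

\section{The Bound 6/7}
\label{sec:67}

\begin{theorem}\label{thm:cap}
The coding capacity of the V\'amos network satisfies $\kappa>0.858$ and
\[
\frac{5-16M}{6-20M}\le\kappa\le\frac5{6-4M}.
\]
\end{theorem}

\begin{proof}
Let $g$ be almost entropic with $v=-\Ing>0$ and $I(A;B|CD)=0$. Suppose that $I(B;C|A)$ and $I(A;D|B)$ are at most $\delta$, and that the other side terms are at most $2\delta$. Put $u=\delta/(6\delta+v)$, and take all four rates equal to $1-u$, with $\alpha=\beta=1$.

In Table~\ref{tab:coord} we then have $\Delta=v/(6\delta+v)$. The two distinguished side terms equal $u$, the last one is $0$, and the others equal $2u$. Apply Lemma~\ref{lem:dom} to $g/(6\delta+v)$. Theorem~\ref{thm:region} gives
\begin{equation}
\kappa\ge\frac{5\delta+v}{6\delta+v}.
\label{eq:kappa}
\end{equation}

For $g_{2/9}$, the formulas~\eqref{eq:atoms} give
\begin{align*}
v&=(10\log_25+2-15\log_23)/9=0.16053\ldots,\\
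d(\tfrac29)&=(8+3\log_23-5\log_25)/9=0.1272\ldots,\\
d(\tfrac19)&=(3\log_23-2)/9=0.30609\ldots,
\end{align*}
and the remaining side terms are below $0.1$. With $\delta=d(\frac19)/2$, the right side of~\eqref{eq:kappa} is $0.8581\ldots$

For the vector of (F4), identity~\eqref{eq:budget} allows $\delta=(1-4M)/4$. This gives the lower bound in terms of $M$.

For the upper bound, apply Theorem~\ref{thm:region} to $r=(\kappa,\kappa,\kappa,\kappa)$. It yields an almost entropic vector with $-\Ing=6\kappa-5$ and $h_N=4\kappa$. Hence $6\kappa-5\le4\kappa M$.
\end{proof}

\section{The Region Is Not a Polytope}
\label{sec:poly}

Mat\'u\v{s}~\cite{MatusInf} proved that, for every positive integer $j$,
\begin{equation}
\begin{aligned}
&j\Ing+I(B;C|A)\\
&\qquad+\tfrac{j(j+1)}2\bigl[I(A;B|C)+I(A;C|B)\bigr]\ge0.
\end{aligned}
\label{eq:matus}
\end{equation}
We transfer his argument against polyhedrality (see also~\cite{KR}) to the network.

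\begin{theorem}
The region $\cR\subset\mathbb R^4$ is not a polytope.
\end{theorem}

\begin{proof}
Let $s(r)=2-r_a-r_b$, which is nonnegative on $\cR$. Suppose that $r\in\cR$ has $s(r)=0$ and $\Delta(r)>0$. The vector supplied by Theorem~\ref{thm:region} then has $I(A;C|B)=0$, $I(A;B|C)\le0$ and $I(B;C|A)\le1$. By~\eqref{eq:matus}, $j\Delta(r)\le1$ for every $j$, which is impossible. So $s=0$ implies $\Delta\le0$ on $\cR$.

If $\cR$ were a polytope, inspecting its vertices would give a constant $K$ with $\Delta\le Ks$ throughout $\cR$.

Let $g=g_\theta/16$, whose side terms are at most $1/8$. Write $v=-\Ing(g)$, and let $\tau$ be its term $I(A;C|B)$. As $\theta\to0$, the formulas~\eqref{eq:atoms} give
\[
16v=\theta\log_2(1/\theta)+O(\theta),\qquad \tau=O(\theta).
\]
For small $\theta$, take $\alpha=\beta=1$ and
\[
r=\bigl(\tfrac34,\ \tfrac54-\tau,\ \tfrac12+\tau+\tfrac v2,\ \tfrac34\bigr).
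\]
Then~\eqref{eq:cut} holds, $\Delta(r)=v$ and $s(r)=\tau$. In Table~\ref{tab:coord}, the terms $I(A;B|C)$ and $I(A;C|B)$ equal $\tau$, the term $I(A;B|CD)$ is zero, and all other side terms exceed $1/8$. Lemma~\ref{lem:dom} and Theorem~\ref{thm:region} give $r\in\cR$. But $v>K\tau$ once $\theta$ is small enough.
\end{proof}

\section{Secret Sharing on the V\'amos Matroid}
\label{sec:ports}

An \emph{access structure} $\Gamma$ on a finite set $P$ is a nonempty upward-closed family of nonempty sets, called qualified. A \emph{perfect scheme} assigns to each value of the secret a distribution of shares in finite alphabets. The shares of a qualified set always determine the secret. The shares of an unqualified set have the same law for all secrets.

Let $\sigma(\Gamma)$ be the infimum, over perfect schemes, of the largest share length divided by the secret length, where length is the logarithm of the alphabet size. Upper bounds on $\sigma$ also apply when sizes are measured by entropy. We use the following conversion, proved in Section~\ref{sec:perfect}.

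\begin{proposition}\label{prop:perfect}
Let $f$ be almost entropic on $\{0\}\cup P$, and suppose that
\[
\gamma=\min_{T\notin\Gamma}f(0|T)-\max_{T\in\Gamma}f(0|T)>0.
\]
Then $\sigma(\Gamma)\le\max_{i\in P}f(i)/\gamma$.
\end{proposition}

The V\'amos matroid has rank four and elements $X_1,X_2$ for $X\in N$. Its only circuits with fewer than five elements are the unions of pairs corresponding to $AB,AC,AD,BC,BD$. In the \emph{port} at an element, the other seven elements are the participants, and a set is qualified if it spans that element. Up to isomorphism there are two ports, $\Gamma_C$ at $C_1$ and $\Gamma_A$ at $A_1$.

\begin{theorem}
Both ports of the V\'amos matroid satisfy
\[
\sigma\le\frac{\log4}{\log3}\qquad\text{and}\qquad\sigma\le\frac{4-14M}{3-10M}.
\]
\end{theorem}

\begin{proof}
Let $g$ be almost entropic with $v=-\Ing>0$. Suppose that every side term, and also $I(C;D)+I(A;B|C)$, is at most $\delta$. Put
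\[
u=\frac{\delta}{4\delta+v},\qquad t=\frac{I(A;B|C)}{4\delta+v},
\]
so that $0\le t\le u\le1/4$. Define $h^C$ by
\begin{equation}
\begin{gathered}
h_A=h_B=h_D=2,\quad h_C=2-t,\\
h_{AC}=h_{BC}=3,\quad h_{AB}=h_{AD}=h_{BD}=3+u,
\end{gathered}
\label{eq:hC}
\end{equation}
and $h^A$ by
\begin{equation}
\begin{gathered}
h_A=h_C=h_D=2,\quad h_B=2-u,\\
h_{AB}=h_{BC}=h_{BD}=3,\quad h_{AC}=h_{AD}=3+u.
\end{gathered}
\label{eq:hA}
\end{equation}
In both vectors, $h_{CD}=4-u$ and $h_S=4$ for $|S|\ge3$. By Table~\ref{tab:coord} and Lemma~\ref{lem:dom}, applied to $g/(4\delta+v)$, both are almost entropic.

Form the splitting~\eqref{eq:split} in which each participant $X_i$ is attached to $X$ with size $1$. Write $\bar X$ for the set of participants attached to $X$. Conditional entropy decreases as the conditioning set grows, so it suffices to examine sets $T$ of three or four participants.

\emph{The port $\Gamma_C$.} Split $h^C$, and let the variable $C$ play the role of $0$. The qualified triples are $\bar A\bar C$ and $\bar B\bar C$. The unqualified $4$-sets are $\bar A\bar B$, $\bar A\bar D$ and $\bar B\bar D$.

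Every triple has $f(T)=3$. The two qualified triples have $f(CT)=3$, and the others have $f(CT)\ge4-u$. Every $4$-set has $f(CT)=4$, and $f(T)$ is $4$ if $T$ is qualified and $3+u$ otherwise. Hence $f(C|T)$ vanishes on qualified sets and is at least $1-u$ on unqualified sets.

\emph{The port $\Gamma_A$.} Split $h^A$, and let $A$ play the role of $0$. The qualified triples are $\bar A\bar B$, $\bar A\bar C$ and $\bar A\bar D$. The unqualified $4$-sets are $\bar B\bar C$ and $\bar B\bar D$.

The pair $(f(T),f(AT))$ equals $(3-u,3)$ for $\bar A\bar B$, and $(3,3+u)$ for the other two qualified triples. Qualified $4$-sets have $f(T)\ge4-u$ and $f(AT)\le4$. Unqualified triples and $4$-sets have $f(T)\le3$ and $f(AT)=4$. Hence $f(A|T)$ is at most $u$ on qualified sets and at least $1$ on unqualified sets.

In both cases $\gamma\ge1-u$, and Proposition~\ref{prop:perfect} gives
\[
\sigma\le\frac1{1-u}=\frac{4\delta+v}{3\delta+v}.
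\]
For $g_{1/6}$ we have $v=2\log_23-3$. We may take $\delta=d(\frac16)=1-\frac12\log_23>0.2$, because the other nonzero side terms equal $\frac53-\log_23<0.1$. Then $4\delta+v=1$ and $3\delta+v=\frac12\log_23$, which proves the first bound. For the vector of (F4), identity~\eqref{eq:budget} allows $\delta=(1-4M)/2$, which proves the second.
\end{proof}

\section{Passing to Perfect Schemes}
\label{sec:perfect}

Csirmaz~\cite{CsirmazDual} asked whether almost perfect schemes can be made perfect at negligible cost, and Kaced~\cite{Kaced} had treated errors in recovery. Perfect schemes were recently obtained from almost entropic functions in the disproof of the duality conjecture~\cite{Duality}. We need Proposition~\ref{prop:perfect} only as a tool, claim no priority for it, and give a full proof.

Let $T$ be a set of $k$ rows and let $m\ge2$. For $j=1,\dots,m$, let $V_j$ be a nonempty finite set of tuples indexed by $T$. An array with rows $T$ and $m$ columns is \emph{admissible} if its $j$th column arises from an element of $V_j$ by replacing some entries with the erasure symbol $*$. Given budgets $e_i$, let $W$ be the set of admissible arrays with at most $e_i$ erasures in row $i$.

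Let $E_{ij}$ erase entry $(i,j)$; it acts on measures by push-forward. A \emph{cube} with \emph{top} $Y\in W$ is a signed measure
\[
\prod_{i\in T}(1-E_{ij_i})\,\delta_Y,
\]
where $Y_{ij_i}\ne*$ and row $i$ of $Y$ has fewer than $e_i$ erasures, for each $i$. A \emph{cycle} is a signed measure on $W$ whose marginal on $T\setminus\{i\}$ is zero for every $i\in T$. Cubes are cycles. All norms below are $\ell_1$ norms.

\begin{lemma}\label{lem:fill}
Suppose $k\le e_i\le n$ for all $i$. There is a linear map $F$ from signed measures on $W$ to vectors indexed by cubes such that $\mu=\sum_\tau(F\mu)_\tau\,\tau$ for every cycle $\mu$. Moreover $\|F\mu\|\le m^\lambda\|\mu\|$ for all $\mu$, where $\lambda$ depends only on $k$ and $n$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ the set $W$ is a point, and its unit mass is a cube.

Fix a word $\rho$ that occurs as row $i$. The arrays on the other rows that complete $\rho$ form a set of the same kind as $W$: keep the elements of $V_j$ compatible with $\rho_j$ and delete coordinate $i$. The slice $\mu(\rho,\cdot)$ of a cycle is a cycle on this set. By induction it expands into cubes $\tau$, provided the other budgets are at least $k-1$.

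First we lower the budgets. Suppose that $e_i\ge k$ and that the other budgets are at least $k-1$. Consider each $\rho$ with exactly $e_i$ erasures and each cube $\tau$ in the expansion of its slice. Restore one erased entry of $\rho$, compatibly with the top of $\tau$, to get $\rho'$. Then $(\delta_{\rho'}-\delta_\rho)\otimes\tau$ is a cube. Adding these cubes to $\mu$, with the coefficients of the expansions, removes all arrays with $e_i$ erasures in row $i$. After at most $kn$ such rounds, we have a cycle with at most $k-1$ erasures in every row.

Next fix $\omega_j\in V_j$. For $j=1,\dots,m$, erase column $j$ one entry at a time, and then write $\omega_j$ into it one entry at a time. Each of these $2km$ moves acts on a single row, so it sends cycles to cycles. The arrays remain admissible, with at most $k$ erasures per row. The last cycle is supported on one array and is therefore zero.

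Any two consecutive cycles are $\nu$ and $E_{ij}\nu$, in some order, and
\[
\nu-E_{ij}\nu=\sum_{\rho:\ \rho_j\ne*}(\delta_\rho-E_{ij}\delta_\rho)\otimes\nu(\rho,\cdot).
\]
Each $\rho$ that contributes has at most $k-1$ erasures. Expanding the slices, with budgets $k$, writes this difference as a combination of cubes. Summing over the moves expands the cycle.

All steps are linear. They make sense for arbitrary measures if the treated slices are discarded in each lowering round. Each round increases norms by at most a fixed power of $m$, and the moves do not increase them. This proves the norm bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:perfect}]
Apply the second operation in (F2) with $X=0$ and $t=\max_{T\in\Gamma}f(0|T)$. Afterwards $f(0|T)=0$ on $\Gamma$ and $f(0|T)\ge\gamma$ off $\Gamma$, and no $f(i)$ has increased.

For a homogeneous $\Omega$ on $\{0\}\cup P$, put $\ell_T=|\Omega_{0T}|/|\Omega_T|$ and $\ell=\min_{T\notin\Gamma}\ell_T$. By (F3) it suffices to prove, when $\ell>1$, that
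\begin{equation}
\sigma(\Gamma)\le\frac{\max_{i\in P}\log|\Omega_i|+\sum_{T\in\Gamma}\log\ell_T}{\log\ell}.
\label{eq:goal}
\end{equation}

Let $n=|P|$ and let $m$ be large. Draw $m$ independent uniform columns from $\Omega$, and call row $0$ of the resulting array $Z$. Independently in each row $i\in P$, erase a set of positions chosen uniformly among the $R\le(m+1)^n$ sets of size at most $n$. Call the result $Y_i$. Let $Q$ be the law of $(Z,Y)$ and $Q_T$ the law of $Y_T$. The support of $Q_T$ is the set $W$ with $V_j=\Omega_T$ and all budgets $n$.

\emph{Approximate privacy.} Let $\eta$ be a negative power of $m$, chosen below, and put $K=\lfloor\eta^2\ell^m/m^2\rfloor$. Choose a uniformly random map $\psi:\Omega_0^m\to\{1,\dots,K\}$.

Given the rows of an unqualified set $T$ before erasure, $Z$ is uniform on at least $\ell^m$ values. By Chernoff's bound, the fraction of these values with $\psi(Z)=s$ lies within $(1\pm\eta)/K$, except with probability $2e^{-m^2/3}$. There are only $2^{O(m)}$ choices of $T$, the rows and $s$, so some $\psi$ works for all of them. The measures $Q^s=K\,\mathbf 1[\psi(Z)=s]\,Q$ then have marginals satisfying
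\[
|Q^s_T-Q_T|\le\eta\,Q_T\qquad(T\notin\Gamma).
\]
Inequalities between measures are pointwise.

\emph{Lifting a cycle.} Let $T\notin\Gamma$, and let $\mu$ be a cycle on the rows $T$ with $|\mu|\le\varepsilon Q_T$. We construct a signed measure $\hat\mu$ whose marginal is $\mu$ on $T$ and zero on each $T'\subseteq P$ that does not contain $T$. It will satisfy $|\hat\mu|\le\Lambda\varepsilon Q^s$, where $\Lambda$ is polynomial in $m$ and independent of $\eta$.

The $m$th power of the group of $\Omega$ acts on arrays column by column. It permutes the cubes, and it is transitive on the arrays with a given erasure pattern. By averaging, we may assume that the map $F$ of Lemma~\ref{lem:fill} commutes with this action. The weights
\[
\pi(\tau)=\sum_{U\in W}|(F\delta_U)_\tau|\,Q_T(U)
\]
are then invariant, and their sum is at most $m^\lambda$. The orbit of a cube $\tau$ is at least as large as the orbit of its top $U$, which has $1/(R^{|T|}Q_T(U))$ elements. Therefore
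\[
|(F\mu)_\tau|\le\varepsilon\pi(\tau)\le\varepsilon m^\lambda R^nQ_T(U)\le2\varepsilon m^\lambda R^nQ^s_T(U).
\]
For the cube $\tau$ with top $U$ and columns $(j_i)$, define
\[
\hat\tau=\prod_{i\in T}(1-E_{ij_i})\,Q^s(\,\cdot\mid Y_T=U),
\]
and put $\hat\mu=\sum_\tau(F\mu)_\tau\hat\tau$. The marginal of $\hat\tau$ on $T$ is $\tau$. If $i\in T\setminus T'$, the factor $1-E_{ij_i}$ makes its marginal on $T'$ zero. So $\hat\mu$ has the required marginals.

Expanding the products bounds $|\hat\mu|$ by $2\varepsilon m^\lambda R^n$ times a sum of at most $(2m)^n$ measures. Each is obtained by restricting $Q^s$ to the event that $Y_T$ and a fixed $(j_i)$ define a cube, and then applying some of the $E_{ij_i}$. This event depends only on the erasure pattern, and on it the added erasures act injectively on patterns. Patterns are equiprobable and independent of the columns, so each of these measures is at most $Q^s$. We may thus take $\Lambda=2m^\lambda R^n(2m)^n$, with $\lambda$ the largest exponent for $k\le n$.

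\emph{Exact privacy.} Fix $s$ and start from $Q^s$. Treat the unqualified sets in order of nondecreasing size, beginning with $\varnothing$. At the set $T$, let $\mu$ be the current marginal minus $Q_T$, and subtract $\hat\mu$ from the current measure. Here $\mu$ is a cycle, because the proper subsets of $T$ have already been corrected. No earlier set contains $T$, so earlier corrections are preserved.

Suppose the current measure differs from $Q^s$ by at most $\varepsilon Q^s$, where $\varepsilon\ge\eta$. Then $|\mu|\le3\varepsilon Q_T$, and the new measure differs from $Q^s$ by at most $(1+3\Lambda)\varepsilon Q^s$. Choose $\eta$ so that $(1+3\Lambda)^{2^n}\eta\le1$.

The final measure $\tilde Q^s$ is then nonnegative, and its support lies in that of $Q^s$. Its marginal on every unqualified $T$ is exactly $Q_T$. Taking $T=\varnothing$ shows that it is a probability measure.

\emph{The scheme.} To share $s$, draw $(Z,Y)$ from $\tilde Q^s$ and give $Y_i$ to participant $i$. For each qualified $T$, at most $\ell_T^m|\Omega_0|^{n^2}$ values of $Z$ are compatible with $Y_T$. Share the position of the true value in this list additively among the members of $T$, using fresh randomness. Then $T$ always recovers $Z$, and with it $s=\psi(Z)$.

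An unqualified set contains no qualified set, so its additive shares are uniform and independent of $(Z,Y)$. Its rows of $Y$ have the same law for every $s$. The scheme is therefore perfect.

Share $i$ has length at most $m(\log|\Omega_i|+\sum_{T\in\Gamma}\log\ell_T)+O(\log m)$, and $\log K=m\log\ell-O(\log m)$. Letting $m\to\infty$ proves~\eqref{eq:goal}.
\end{proof}

\section{Discussion}

By Theorem~\ref{thm:region}, information inequalities for the four grouped variables~\eqref{eq:pairs} determine the capacity region of the network. Inequalities in all eight variables cannot give a smaller region. The reason is that every rule in~\eqref{eq:rules} asks a set to have large entropy, and the splitting~\eqref{eq:split} maximizes all these entropies at once.

The characterization does not evaluate $\kappa$, because the four-variable cone is not known. The capacity now lies in the interval $(0.858,19/21]$. Inserting the bound $M\le19/124$ of~\cite{Chang} into~\eqref{eq:score} gives only $\kappa\le155/167$. Indeed, the proof of Theorem~\ref{thm:cap} weights the side terms differently from the score. Any distribution with a larger ratio $v/\delta$ in that proof improves the lower bound at once.

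For the two ports we prove only upper bounds, and we have no analogue of Theorem~\ref{thm:region}. We have not tried to optimize the distributions or the block lengths in either problem.

\section{Reproducibility}

No computer search or linear program is used. Table~\ref{tab:coord} follows by substitution from~\eqref{eq:hr}, \eqref{eq:hC} and~\eqref{eq:hA}. The numerical bounds follow from~\eqref{eq:atoms} and the values $\log_23\approx1.584963$ and $\log_25\approx2.321928$.

\end{document}
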